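# ENTROPY WITHOUT REGULARIZATION: NON-CONSERVATIVE TRANSPORT OF INDIVISIBLE TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-conservative optimal transport (NC-OT) balances the quality-weighted loads of $M$ experts exactly, but only by splitting tokens. We ask what the cheapest routing looks like when tokens stay whole and the loads must still balance to many digits. For $N$ independent tokens and tolerance $e^{-\alpha N}$, we determine all limits of such routings. They are the balanced plans that satisfy one entropy inequality for each partition of the experts. This gives the best attainable precision and the limiting cost of every lower precision. Although the problem contains no regularizer, its solution converges to an entropic plan. For two experts, three experts with general dissipation, or any number of exchangeable experts, the limit is exactly the NC-Sinkhorn plan, and $(M-1)\varepsilon$ is the marginal price of precision. In general it is a nested version of that plan with several temperatures. As an application, we close the gap left by Borgs, Chayes, Mertens and Pittel in the phase diagram of constrained integer partitioning.

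## 1 INTRODUCTION

In classical optimal transport (OT), indivisibility is free. With unit supplies and integer demands, the transportation polytope has integral vertices, so some optimal plan sends each source to a single destination. Entropic regularization (Cuturi, 2013) gives up this property in exchange for speed.

Dissipation removes the integrality. In NC-OT (Kováčová et al., 2025), token $i$ delivers only $m_{ij}$ to destination $j$, and the delivered mass must have a prescribed shape. The NC-Sinkhorn paper (Anonymous, 2027) solves the entropic problem and uses it to balance quality-weighted loads in Mixture-of-Experts (MoE) layers. Its exact balance is a property of the fractional plan. If the $m_{ij}$ are continuously distributed, then almost surely no routing of whole tokens is exactly balanced.

How precisely can whole tokens be balanced, and which plan does the cheapest such routing follow? One might expect the unregularized optimum, which splits at most $M-1$ tokens. But high precision requires many routings to choose from, and the number of routings that resemble a plan is governed by its entropy.

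**Challenges.** Counting routings against the $M-1$ balance equations gives the wrong answer in general. Some equations cannot detect moves between certain experts, so entropy spent on those moves does not help to satisfy them. Even when the count is right, attaining it is delicate: for two-way partitioning with prescribed cardinalities, the upper and lower bounds of Borgs et al. (2004) do not meet.

Our contributions are:

- *A description of all limits* of routings balanced to within $e^{-\alpha N}$, and hence the best exponent $\alpha_*$ (Theorem 2). Costs and preservation factors may be arbitrarily dependent.
- *An operational meaning for entropic NC-OT.* The cheapest routing converges to a nested entropic plan (Theorem 3). In the cases listed in the abstract this is the NC-Sinkhorn plan, and every regularization level occurs (Corollary 4).
- *The missing part of a phase diagram.* Perfect partitions with prescribed cardinalities exist up to the upper curve of Borgs et al., and their conjectured discrepancy exponent beyond that curve is correct (Theorem 5).

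### 1.1 RELATED WORK

Rounding a basic solution balances loads to within a constant, as in generalized assignment (Shmoys & Tardos, 1993). Dyer & Frieze (1992) and Borst et al. (2023) bound integrality gaps of random programs by repairing a rounded solution. The latter reach exponentially small errors, with an unspecified constant in the exponent. These results do not identify the exponent or the limiting plan.

The closest work concerns number partitioning. Karmarkar et al. (1986) found the optimal two-way discrepancy, and Borgs et al. (2001) located the transition for integer weights. Bauke et al. (2003) derived the exponent $\log M/(M-1)$ for identical machines from a first-moment calculation. Borgs et al. (2004) added a cardinality constraint. Their saddle point is, in our language, a two-expert entropic plan. They proved that its entropy bounds the attainable precision and conjectured that the bound is sharp. We know of no later resolution.

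Several tools are borrowed. Fourier inversion for discrepancy appears in Borgs et al. (2001), Hoberg & Rothvoss (2019) and Borst et al. (2023). Restricting to typical words before bounding collisions is standard in randomness extraction (Håstad et al., 1999). Having one entropy constraint per coarsening is analogous to Slepian & Wolf (1973). Uncrossing is a classical technique (Edmonds & Giles, 1977). The nested plans are the nested logits of McFadden (1978), which enter matching models through assumed noise in preferences (Galichon & Salanié, 2022). Here the optimization itself selects the nests and temperatures.

## 2 BACKGROUND

**Routings.** Fix $M\ge2$ experts and a probability vector $\nu$ with positive entries. A token is a pair $X=(c,m)\in\mathbb R^M\times[0,1]^M$ of costs and preservation factors. The tokens $X_1,X_2,\dots$ are independent with law $\mu$. A *routing* is a map $\sigma:[N]\to[M]$. Its cost is $N^{-1}\sum_i c_{i\sigma_i}$, its loads are $L_j=\sum_{i:\sigma_i=j}m_{ij}$, and its imbalance is

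$$D(\sigma)=L-\nu\sum_jL_j=\sum_i a_{\sigma_i}(X_i),\qquad a_j(x):=m_j(e_j-\nu).\tag{1}$$

It is *$\delta$-balanced* if $|D(\sigma)|\le\delta$. Throughout, $|\cdot|$ is the maximum norm, and "whp" means with probability tending to one as $N\to\infty$.

The imbalance lies in $Z=\{z:\sum_jz_j=0\}$. We identify the dual of $Z$ with

$$W=\Big\{w:\sum_j\nu_jw_j=0\Big\},\qquad\text{so that}\qquad\langle w,a_j(x)\rangle=w_jm_j.\tag{2}$$

Membership in $W$ is the dual consistency condition of Anonymous (2027).

**Plans.** A *plan* is a measurable map $p$ from tokens to probability vectors on $[M]$. Its cost is $C(p)=\mathbb E\sum_jc_jp_j$, and it is *balanced* if $\mathbb E\sum_jp_ja_j=0$. Minimizing $C$ over balanced plans is NC-OT without a sink.

Routings *converge* to $p$ if their costs tend to $C(p)$ and, for each $j$, the measure $N^{-1}\sum_{i:\sigma_i=j}\delta_{X_i}$ tends weakly to $p_j\mu$.

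**Entropic regularization.** Let $H(p)=-\mathbb E\sum_jp_j\log p_j$. The balanced minimizer of $C-\varepsilon H$ is the NC-Sinkhorn plan

$$\pi^\varepsilon_j(x)=u(x)\,e^{-c_j/\varepsilon}\,v_j^{m_j},\qquad\sum_j\nu_j\log v_j=0.\tag{3}$$

**Assumptions.** We always assume (A). We assume (B) only where stated.

- **(A)** $\mathbb E|c|<\infty$ and each $m_j$ has a density. For $j\ne l$, either $m_j/m_l$ is almost surely constant or $(m_j,m_l)$ has a density on $\mathbb R^2$.
- **(B)** For every $w\in W$ and $j\ne l$, the tie $c_j-w_jm_j=c_l-w_lm_l$ has probability zero.

## 3 LIMITS OF PRECISELY BALANCED ROUTINGS

We first derive the entropy constraints and then minimize cost under them.

### 3.1 ONE CONSTRAINT FOR EACH PARTITION

Let $\mathcal P$ be a partition of $[M]$. The *$\mathcal P$-image* of a routing records only the part to which each token is sent. Define

$$W_{\mathcal P}=\{w\in W:\ w_jm_j=w_lm_l\text{ a.s. whenever }j,l\text{ share a part}\},\qquad r(\mathcal P)=\dim W_{\mathcal P}.$$

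By (2), the number $\langle w,D(\sigma)\rangle$ depends only on the $\mathcal P$-image when $w\in W_{\mathcal P}$. The image alone must therefore satisfy $r(\mathcal P)$ of the balance equations.

**Lemma 1 (Rank).** *Let $k$ be the number of parts, singletons included, within which all the $m_j$ are proportional. Then $r(\mathcal P)=\max(k-1,0)$.*

Table 1: The structural hierarchy of NC-OT for indivisible tokens.

| Structure of $m$ | What balance requires |
|---|---|
| $m\equiv1$, or $m_{ij}=m_j$ | a condition on token counts only; (A) fails |
| separable, $m_{ij}=m_i'm_j$ | $r(\mathcal P)=\#\text{parts}-1$ |
| general, every pair has a density | $r(\mathcal P)=\max(\#\text{singletons}-1,\,0)$ |

For a probability vector $q$, put $h_{\mathcal P}(q)=-\sum_{B\in\mathcal P}q(B)\log q(B)$, and let $H_{\mathcal P}(p)=\mathbb E\,h_{\mathcal P}(p(X))$. Define

$$\mathcal K_\alpha=\{p\text{ balanced}:\ H_{\mathcal P}(p)\ge\alpha\,r(\mathcal P)\text{ for all }\mathcal P\},\qquad\alpha_*=\sup\{\alpha:\mathcal K_\alpha\neq\emptyset\}.\tag{4}$$

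The set $\mathcal K_\alpha$ is convex. The *discrete* partition, into singletons, imposes $H(p)\ge(M-1)\alpha$. The constant plan $p_j\propto\nu_j/\mathbb Em_j$ is balanced and positive, so $0<\alpha_*\le\log M/(M-1)$.

**Theorem 2 (All limits).** *Let $\alpha>0$.*

*(i) Almost surely, every sequence of $e^{-\alpha N}$-balanced routings with $N\to\infty$ has a subsequence converging to a plan in $\mathcal K_\alpha$.*

*(ii) If $\alpha<\alpha_*$, every plan in $\mathcal K_\alpha$ is the limit in probability of routings that are $e^{-\alpha N}$-balanced whp.*

*Consequently $-N^{-1}\log\min_\sigma|D(\sigma)|\to\alpha_*$ in probability.*

Part (i) is a count of $\mathcal P$-images (Appendix A.2). For part (ii), we assign a partition to each Fourier frequency $w$. The frequencies up to size $e^{\alpha N}$ with partition $\mathcal P$ have volume $O(e^{\alpha r(\mathcal P)N})$. On them, a suitable random routing has squared Fourier transform at most about $e^{-NH_{\mathcal P}(p)}$ on average. The inequalities in (4) are what is needed to control all these regions (Appendix A.3).

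### 3.2 THE CHEAPEST ROUTING

Let $V(\alpha)=\inf_{p\in\mathcal K_\alpha}C(p)$. To describe the minimizer, take $w\in W$, temperatures $0<\varepsilon_1<\dots<\varepsilon_s$, and successively coarser partitions $\mathcal P_1,\dots,\mathcal P_{s+1}$, with $\mathcal P_1$ discrete and $\mathcal P_{s+1}=\{[M]\}$. For each token, define recursively

$$F_{\{j\}}=c_j-w_jm_j,\qquad F_B=-\varepsilon_t\log\sum_{B'\in\mathcal P_t,\ B'\subseteq B}e^{-F_{B'}/\varepsilon_t}\quad(B\in\mathcal P_{t+1}).\tag{5}$$

The associated *nested plan* descends from $[M]$ to a single expert. It passes from $B\in\mathcal P_{t+1}$ to a part $B'\subseteq B$ of $\mathcal P_t$ with probability $e^{(F_B-F_{B'})/\varepsilon_t}$. For $s=1$ this has the form (3), with $v_j=e^{w_j/\varepsilon_1}$.

**Theorem 3 (Emergence of entropy).** *Assume (B) and $0<\alpha<\alpha_*$. Then $C$ has a unique minimizer $p^\alpha$ on $\mathcal K_\alpha$. It is a nested plan, and $H(p^\alpha)=(M-1)\alpha$. Cheapest $e^{-\alpha N}$-balanced routings converge to $p^\alpha$ in probability. In particular, their cost tends to $V(\alpha)$.*

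**Corollary 4 (NC-Sinkhorn as a limit).** *Assume (B) and one of the following:*

*(a) $M=2$;*

*(b) $M=3$ and no two coordinates of $m$ are proportional;*

*(c) $\nu$ is uniform and $\mu$ is invariant under relabeling the experts.*

*Then for every $\alpha\in(0,\alpha_*)$ there is $\varepsilon>0$ such that*

$$p^\alpha=\pi^\varepsilon,\qquad H(\pi^\varepsilon)=(M-1)\alpha,\qquad(M-1)\varepsilon\in\partial V(\alpha).$$

*Every $\varepsilon>0$ arises in this way.*

The proofs are in Appendices A.4 and A.5. In these cases the extra cost of $\pi^\varepsilon$, usually regarded as regularization bias, has an exact meaning. It is the least that whole tokens must pay for imbalance $e^{-NH(\pi^\varepsilon)/(M-1)}$.

## 4 APPLICATIONS

### 4.1 TOKEN ROUTING IN MIXTURE-OF-EXPERTS

**The softmax router.** Anonymous (2027) computes both inputs from gate logits $z$, using $c_j=\max_lz_l-z_j$ and $m_j=\gamma+(1-\gamma)\operatorname{softmax}_j(z)$ with a floor $\gamma<1$. Suppose $M\ge3$ and $z$ is integrable with a density. Then each pair $(m_j,m_l)$ has a density, so (A) holds. A tie in (B) is a zero of $z_l-z_j$ plus a bounded analytic function, so ties have probability zero. Theorems 2 and 3 therefore apply to top-1 routing with these inputs.

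**A small expert can limit everyone's precision.** Let $m_1=m_2=m_3=U$ be uniform on $[0,1]$, and let $\nu=(\frac{1-t}2,\frac{1-t}2,t)$. A balanced plan satisfies $t/2=\mathbb E[Up_3]\ge(\mathbb Ep_3)^2/2$. The partition $\mathcal P=\{\{1,2\},\{3\}\}$ has rank one, so Jensen's inequality gives $\alpha_*\to0$ as $t\to0$. The discrete constraint alone would allow about $\frac12\log2$. If instead the three $m_j$ are independent uniforms, only the discrete constraint remains, and $\alpha_*\ge\frac12\log2$ for small $t$.

**Nesting does occur.** Keep $m_1=m_2=m_3=U$, and take $\nu$ uniform and $\alpha=1/10$. Let $c=(tG_1,-tG_1,G_2)$, where $G_1,G_2$ are standard Gaussians and $G_1,G_2,U$ are independent. The uniform plan shows that $\alpha<\alpha_*$.

Suppose $p^\alpha$ has the form (3). The log-odds of expert 3 then has density at most $\varepsilon/\sqrt{2\pi}$. Binary entropy integrates to $\pi^2/3$ over the log-odds, so $\alpha\le H_{\mathcal P}(p^\alpha)\le2\varepsilon$. Uniqueness and symmetry give $v_1=v_2$. Hence the log-odds between experts 1 and 2 is $-2tG_1/\varepsilon$, which tends to zero with $t$. Since $\mathbb E[p^\alpha_1+p^\alpha_2]\ge\mathbb E[U(p^\alpha_1+p^\alpha_2)]=1/3$, the chain rule gives

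$$2\alpha=H(p^\alpha)\ge\alpha+\tfrac13\log2-o(1).$$

This is false for small $t$. For such $t$, the cheapest routing converges to no NC-Sinkhorn plan.

### 4.2 CONSTRAINED INTEGER PARTITIONING

Let $Y_1,\dots,Y_N$ be independent and uniform on $\{1,\dots,Q\}$, where $N^{-1}\log_2Q\to\kappa>0$. Fix integers $s_N\equiv N\pmod 2$ with $s_N/N\to b\in[0,\sqrt2-1)$, and put

$$d_{\rm opt}=\min\Big\{\Big|\sum_i\sigma_iY_i\Big|:\ \sigma\in\{\pm1\}^N,\ \sum_i\sigma_i=s_N\Big\}.$$

By Theorem A of Borgs et al. (2004), there is a unique pair $(\zeta_1,\zeta_0)$ with

$$\int_0^1x\tanh(\zeta_1x+\zeta_0)\,dx=0,\qquad\int_0^1\tanh(\zeta_1x+\zeta_0)\,dx=-b.\tag{6}$$

They define

$$\kappa_c(b)=\frac1{\log2}\Big(b\zeta_0+\int_0^1\log\big(2\cosh(\zeta_1x+\zeta_0)\big)\,dx\Big).$$

Their Theorem C(a) gives $d_{\rm opt}\ge2^{N(\kappa-\kappa_c(b)-o_P(1))}$ for $\kappa>\kappa_c(b)$. They prove $d_{\rm opt}\le1$ only below a lower curve $\kappa_-(b)$, leave the region between the curves open, and conjecture in Remark 2.2 that their lower bound is sharp.

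**Theorem 5 (Sharp phase boundary).** *If $\kappa<\kappa_c(b)$, then $d_{\rm opt}\le1$ whp. If $\kappa>\kappa_c(b)$, then $d_{\rm opt}=2^{N(\kappa-\kappa_c(b)+o_P(1))}$.*

The second statement is their conjectured equation (2.11). The proof is in Appendix A.6.

## 5 CONCLUSION

Under dissipation, balancing whole tokens precisely requires entropy at every coarsening of the experts, and these requirements are also sufficient. The cheapest precise routing therefore follows an entropic plan, whose temperatures come from the multipliers of those requirements.

**Limitations and future work.** We fix $M$, send each token to one expert, and omit the sink. The theorems establish existence and give no efficient way to find the routings. Already for number partitioning, lattice hardness assumptions rule out exponential precision in polynomial time (Vafa & Vaikuntanathan, 2025). We also do not determine the width of the transition window in Theorem 5.

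## REFERENCES

Anonymous. Non-conservative Sinkhorn: Optimal transport with dissipation. arXiv:2612.40052, 2027.

H. Bauke, S. Mertens, and A. Engel. Phase transition in multiprocessor scheduling. *Physical Review Letters*, 2003.

C. Borgs, J. Chayes, and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms*, 2001.

C. Borgs, J. Chayes, S. Mertens, and B. Pittel. Phase diagram for the constrained integer partitioning problem. *Random Structures & Algorithms*, 2004. Numbering follows arXiv:cond-mat/0302536.

S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. *SODA*, 2023.

M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.

M. Dyer and A. Frieze. Probabilistic analysis of the generalised assignment problem. *Mathematical Programming*, 1992.

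J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1977.

A. Galichon and B. Salanié. Cupid's invisible hand: Social surplus and identification in matching models. *Review of Economic Studies*, 2022.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

R. Hoberg and T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. *SODA*, 2019.

N. Karmarkar, R. Karp, G. Lueker, and A. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 1986.

G. Kováčová, G. Menz, and N. Patel. Non-conservative optimal transport. arXiv:2510.03332, 2025.

D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.

D. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.

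D. Slepian and J. Wolf. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, 1973.

N. Vafa and V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. *STOC*, 2025.

## A PROOFS AND THEORETICAL DETAILS

Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $N$. A partition is *nontrivial* if it has at least two parts.

### A.1 Proof of Lemma 1

On a given part, the equations defining $W_{\mathcal P}$ say that the variables $w_jm_j$ coincide. If their common value is not zero, the $m_j$ are proportional. So the solutions on a part form a line spanned by a positive vector when the $m_j$ are proportional, and are zero otherwise. This gives a space of dimension $k$. If $k\ge1$, the condition $\langle\nu,w\rangle=0$ removes exactly one dimension, because $\nu>0$. □

### A.2 Proof of Theorem 2(i): Counting Images

A routing with $|D|\le1$ has $L_j\ge\nu_j\sum_i\min_lm_{il}-1$. Since $\mathbb E\min_lm_l>0$, there is $\theta>0$ such that, almost surely for large $N$, every such routing gives each expert more than $\theta N$ tokens.

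Let $f_j$ be the density of $m_j$. Choose $K$ so that $G=\{x:f_j(m_j)\le K\text{ for all }j\}$ has $\mu(G)>1-\theta$. Call a routing *proper* if every expert receives a token from $G$. Almost surely for large $N$, all routings with $|D|\le1$ are proper.

Take increasingly fine finite partitions $\mathcal C_1,\mathcal C_2,\dots$ of the token space that generate its Borel sets, with $G$ a union of cells of $\mathcal C_1$. Discard null cells. Fix $k$ and condition on the cell of $\mathcal C_k$ containing each token. This determines which routings are proper. The tokens remain independent, and for tokens in $G$ each $m_{ij}$ has density bounded by a constant depending on $k$.

Fix a proper routing, choose one token from $G$ for each expert, and condition on the other tokens. The load vector then has a bounded density supported in a unit cube. Since $\langle w,D\rangle=\langle w,L\rangle$ for $w\in W$,

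$$\mathbb P\big(|\langle w,D(\sigma)\rangle|\le M|w|e^{-\alpha N}\text{ for all }w\in W_{\mathcal P}\ \big|\ \text{cells}\big)=O(e^{-\alpha r(\mathcal P)N}).\tag{7}$$

The event in (7) depends only on the $\mathcal P$-image, and it holds whenever some routing with that image is $e^{-\alpha N}$-balanced.

Let $N_E$ be the number of tokens in cell $E$, and let $\hat p_E$ be the empirical distribution of their experts. Put $\hat H=\sum_E(N_E/N)h_{\mathcal P}(\hat p_E)$. By the entropy bound for multinomial coefficients, at most $N^{O(1)}e^{Nh}$ images have $\hat H\le h$. Take $h=\alpha r(\mathcal P)-\eta$, sum (7) over images of proper routings, and apply Borel–Cantelli. Almost surely, for all $k$, $\mathcal P$ and rational $\eta>0$, every $e^{-\alpha N}$-balanced routing with $N$ large satisfies

$$\hat H>\alpha r(\mathcal P)-\eta.\tag{8}$$

Given a sequence of such routings, pass to a subsequence along which $\hat p_E$ converges for every cell of every $\mathcal C_k$. The limits define step functions $p^{(k)}$. They form a bounded martingale because $N_E/N\to\mu(E)$. Let $p$ be its limit. By (8) and bounded convergence, $H_{\mathcal P}(p)=\lim_kH_{\mathcal P}(p^{(k)})\ge\alpha r(\mathcal P)$.

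Finally, let $g$ range over the coordinates of $(c,m)$ and a countable convergence-determining family of bounded continuous functions. The strong law gives

$$\limsup_N\Big|\frac1N\sum_{i:\sigma_i=j}g(X_i)-\mathbb E[gp_j]\Big|\le2\,\mathbb E\big|g-\mathbb E[g\mid\mathcal C_k]\big|,$$

and the right side vanishes as $k\to\infty$. So the routings converge to $p$. Taking $g=m_j$ shows that $p$ is balanced. □

### A.3 Proof of Theorem 2(ii): Realizing a Plan

We prove a statement that also prescribes the number of tokens sent to each expert.

**Proposition 6.** *Let $p$ be a balanced plan with all $p_j>0$ and $H_{\mathcal P}(p)>\alpha r(\mathcal P)$ for every nontrivial $\mathcal P$. Let $n=n(N)$ be integer vectors with sum $N$ and $n/N\to\mathbb Ep$. Let $g_1,\dots,g_M$ be integrable vector-valued functions, put $\bar g=\mathbb E\sum_jp_jg_j$, and let $\eta>0$. Then whp some $e^{-\alpha N}$-balanced routing has counts $n$ and satisfies $|N^{-1}\sum_ig_{\sigma_i}(X_i)-\bar g|\le\eta$.*

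*Proof.* Write $H_{\mathcal P}=H_{\mathcal P}(p)$ and $\delta=e^{-\alpha N}$. We choose a small $\theta>0$, then a smaller $\tau>0$, then a large integer $\ell$. Divide the tokens into three groups:

- $\lfloor(1-\theta)N/\ell\rfloor$ *blocks* of length $\ell$;
- $M$ *final* tokens;
- the remaining $N'=\theta N+O(1)$ *steering* tokens.

**Step 1: steering to constant accuracy.** Put $\tilde a_j=(a_j,\ e_j-\mathbb Ep)\in Z\times Z$, so that $\mathbb E\sum_jp_j\tilde a_j=0$.

A nonzero functional $(w,u)\in W\times Z$ does not almost surely take the same value on all the $\tilde a_j$. If $w=0$, this holds because $u$ is not constant. If $w\ne0$, there are indices with $w_j>0>w_l$, and $w_jm_j-w_lm_l$ has a density by (A). Since $p>0$, it follows that $\mathbb E\max_j\langle(w,u),\tilde a_j\rangle>0$.

These maxima are uniformly Lipschitz in $(w,u)$, so the law of large numbers holds uniformly on the unit sphere. Hence there is $\beta>0$, independent of $\theta$, such that whp the sum $\sum_i\operatorname{conv}\{\tilde a_j(X_i):j\in[M]\}$ over steering tokens contains the ball of radius $\beta\theta N$ about zero.

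Every point of this sum has a basic representation that splits at most $2(M-1)$ tokens. Round those tokens, and move $O(1)$ more to correct the counts. We obtain a constant $C_0$ such that whp the following holds:

(S) For every $z\in Z$ and every integer vector $n'$ with sum $N'$ such that $|z|\le\beta\theta N$ and $|n'-N'\mathbb Ep|\le\beta\theta N$, some routing of the steering tokens has counts $n'$ and imbalance within $C_0$ of $z$.

Take $\theta$ and $\tau<\min(\theta,\beta\theta/4)$ small enough that

$$(1-\theta)(1-\tau)(H_{\mathcal P}-2\tau)>\alpha r(\mathcal P)\quad\text{for every nontrivial }\mathcal P.\tag{9}$$

**Step 2: a flat distribution on each block.** For a block $x=(x_1,\dots,x_\ell)$ and a word $y\in[M]^\ell$, put $p(y\mid x)=\prod_tp_{y_t}(x_t)$. Call $y$ *typical* for $x$ if:

- for each $\mathcal P$, the words with the same $\mathcal P$-image as $y$ have total $p(\cdot\mid x)$-mass at most $e^{-\ell(H_{\mathcal P}-\tau)}$;
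- $|\sum_t\tilde a_{y_t}(x_t)|\le\tau\ell$ and $|\sum_tg_{y_t}(x_t)-\ell\bar g|\le\tau\ell$.

The mass in the first condition is a product over $t$, so every condition concerns a sum of independent terms. Call $x$ *good* if its typical words have mass at least $1/2$. By the law of large numbers, a block is good with probability greater than $1-\tau$ once $\ell$ is large.

For good $x$, choose a count vector carrying the most typical mass. Let $q(\cdot\mid x)$ be $p(\cdot\mid x)$ conditioned on typical words with these counts. Then $q\le2(\ell+1)^Mp$. For large $\ell$, two independent samples from $q(\cdot\mid x)$ therefore have the same $\mathcal P$-image with probability at most

$$2(\ell+1)^Me^{-\ell(H_{\mathcal P}-\tau)}\le\tfrac12e^{-\ell(H_{\mathcal P}-2\tau)}.\tag{10}$$

Fix such an $\ell$.

**Step 3: a partition for each frequency.** For a random block $\mathbf X$, put $A_y=\sum_ta_{y_t}(X_t)$ and

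$$\psi(w)=\mathbb E\Big[\Big|\sum_yq(y\mid\mathbf X)e^{\mathrm i\langle w,A_y\rangle}\Big|^2\ \Big|\ \mathbf X\text{ good}\Big],\qquad w\in W.$$

Define the seminorms $\|w\|_{jl}=\mathbb E|w_jm_j-w_lm_l|$. For every bounded measurable $F$,

$$\sup_{\|w\|_{jl}>R}\big|\mathbb E[F(X)e^{\mathrm i(w_jm_j-w_lm_l)}]\big|\to0\qquad(R\to\infty).\tag{11}$$

By (A), this is the Riemann–Lebesgue lemma, in one dimension for proportional pairs and in two dimensions otherwise.

Let $\mathcal P(w)$ consist of the components of the graph joining $j$ and $l$ when $\|w\|_{jl}\le R$. Expand the square in $\psi$ as a sum over pairs $y,y'$. The pairs with equal $\mathcal P(w)$-images contribute at most (10).

Every other pair has a position $t$ with $\|w\|_{y_ty'_t}>R$. Condition on the other tokens and apply (11) to $F=\mathbf 1_{\rm good}\,q(y\mid\cdot)\,q(y'\mid\cdot)$. By dominated convergence, the contribution of this pair vanishes uniformly in such $w$ as $R\to\infty$. There are finitely many pairs, so we can fix $R$ with

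$$\psi(w)\le e^{-\ell(H_{\mathcal P(w)}-2\tau)}\quad\text{for all }w\in W.\tag{12}$$

If $\mathcal P(w)=\mathcal P$, then $\|w\|_{jl}\le MR$ whenever $j,l$ share a part. The maximum of these seminorms has kernel $W_{\mathcal P}$. Hence

$$\{w:\mathcal P(w)=\mathcal P\}\text{ lies within a bounded distance of }W_{\mathcal P}.\tag{13}$$

Moreover, $\psi(w)<1$ for $w\ne0$. Indeed, $\psi$ is a characteristic function, so $\psi(w)=1$ would give $\psi(kw)=1$ for all integers $k$. The one-part partition has rank zero, so (13) makes $\mathcal P(kw)$ nontrivial for large $k$. This contradicts (9) and (12).

In particular, $\Sigma=\mathbb E[\operatorname{Cov}_q(A_y\mid\mathbf X)\mid\text{good}]$ is positive definite on $W$, since $w^\top\Sigma w=0$ implies $\psi(w)=1$.

**Step 4: good blocks reach almost every nearby target.** Condition on which blocks are good. They are independent with the conditional law used above, and whp their number $T$ satisfies $T\ell\ge(1-\theta)(1-\tau)N$.

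Given the tokens, draw a word from $q$ independently in each good block. Let $A$ be the total imbalance of these blocks, with conditional mean $\bar A$, covariance $\Sigma_N$ and characteristic function $\chi$. Then $\mathbb E|\chi|^2=\psi^T$, and $\Sigma_N/T\to\Sigma$ in probability.

Let $\phi$ be a smooth probability density supported in the unit ball of $Z$. Let $f$ be the conditional density of $A$ plus $\delta$ times an independent sample from $\phi$. Its Fourier transform is $\chi(w)\hat\phi(\delta w)$. Write $f=f_0+f_1$ by splitting the inversion integral into $|w|\le w_0$ and $|w|>w_0$, for a small constant $w_0$.

*Low frequencies.* Each block contributes a vector of norm at most $\ell$. Since $\cos t\le1-t^2/3$ on $[-1,1]$, we may choose $w_0$ so that $|\chi(w)|\le e^{-w^\top\Sigma_Nw/3}$ for $|w|\le w_0$. Taylor expansion gives

$$e^{-\mathrm i\langle u,\bar A\rangle/\sqrt T}\chi(u/\sqrt T)\to e^{-u^\top\Sigma u/2}.$$

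Substitute $w=u/\sqrt T$ and use dominated convergence. Then $T^{(M-1)/2}f_0(z)$ tends in probability to a positive constant, uniformly on the window

$$I=\{z\in Z:\ |z-\bar A|\le C_0+M\}.$$

*High frequencies.* By Plancherel's theorem, $\mathbb E\|f_1\|_2^2$ is a constant multiple of

$$\sum_{\mathcal P}\int_{|w|>w_0,\ \mathcal P(w)=\mathcal P}\psi(w)^T|\hat\phi(\delta w)|^2\,dw.$$

If $r(\mathcal P)=0$, the domain is bounded by (13), and $\psi$ stays away from 1 on it. If $r(\mathcal P)>0$, then (12), (13) and the rapid decay of $\hat\phi$ bound the integral by

$$O\big(\delta^{-r(\mathcal P)}e^{-T\ell(H_{\mathcal P}-2\tau)}\big).$$

By (9), every term is $e^{-\Omega(N)}$. Markov's inequality gives $\|f_1\|_2^2=e^{-\Omega(N)}$ whp.

At a point of $I$ where $f=0$, we have $|f_1|=f_0=\Omega(N^{-(M-1)/2})$. So whp these points have total volume $e^{-\Omega(N)}$. At every other $z\in I$, some choice of words in the support of $q$ gives $|A-z|\le\delta$.

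**Step 5: assembly.** Send all tokens of bad blocks to expert 1, and send one final token to each expert. The counts in good blocks do not depend on the chosen words.

By typicality, the good blocks' total of $\tilde a$ has norm at most $\tau N$, and so does its mean. Whp the same bound holds for the bad blocks, which contain at most $\tau N$ tokens. Thus (S) lets us route the steering tokens so that the overall counts are $n$ and

$$|\bar A+A_{\rm bad}+A_{\rm steer}|\le C_0,$$

where subscripts denote the imbalance of each group.

The good blocks must now reach $z^*=-A_{\rm bad}-A_{\rm steer}-A_{\rm final}$, which lies in $I$. The vector $A_{\rm final}$ has a fixed density on $Z$ and is independent of everything used so far. Hence whp $z^*$ avoids the exceptional set of Step 4, and we obtain a $\delta$-balanced routing.

Finally, put $\Gamma=\max_j|g_j|$. At most $3\theta N$ tokens lie outside good blocks. For any $K$, the error in the average of $g$ is therefore at most

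$$\tau+3\theta(|\bar g|+K)+\mathbb E[\Gamma\mathbf 1_{\Gamma>K}]+o_P(1).$$

This is below $\eta$ if $K$ is large and $\theta$ was chosen small enough. □

*Proof of Theorem 2(ii).* Take a plan in $\mathcal K_{\alpha'}$ with $\alpha<\alpha'<\alpha_*$, and mix it with a small amount of the constant balanced plan. By concavity, the resulting plan $p^\circ$ satisfies the hypotheses of Proposition 6. So does $(1-t)p+tp^\circ$, for every $p\in\mathcal K_\alpha$ and $t\in(0,1]$. Apply the proposition to these mixtures, using the cost and finitely many members of a convergence-determining family as test functions. Let $t,\eta\to0$ and let the number of test functions grow, sufficiently slowly with $N$. □

### A.4 Proof of Theorem 3: Uncrossing the Multipliers

The set $\mathcal K_\alpha$ is convex, closed and bounded in $L^2(\mu)$. The cost is linear, and it is continuous on this set by dominated convergence. So a minimizer exists.

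The plan $p^\circ$ satisfies every nontrivial entropy constraint strictly. The mean imbalances of constant plans form a simplex with vertices $(\mathbb Em_j)(e_j-\nu)$, which contains zero in its interior relative to $Z$. The convex multiplier theorem therefore gives $V(\alpha)=\max_{w\in W,\,\lambda\ge0}\Phi(w,\lambda)$, where

$$\Phi(w,\lambda)=\alpha\sum_{\mathcal P}\lambda_{\mathcal P}r(\mathcal P)+\mathbb E\min_q\Big\{\sum_j(c_j-w_jm_j)q_j-\sum_{\mathcal P}\lambda_{\mathcal P}h_{\mathcal P}(q)\Big\}.\tag{14}$$

For any maximizer $(w,\lambda)$, every optimal plan attains the inner minimum almost surely, and its constraints with $\lambda_{\mathcal P}>0$ are tight. The one-part partition contributes nothing to (14).

**The multipliers can be placed on a chain.** Write $\wedge$ for the coarsest common refinement and $\vee$ for the finest common coarsening. For a random expert, its part in $\mathcal P\vee\mathcal Q$ is a function of its part in $\mathcal P$, and also of its part in $\mathcal Q$. Its entropy is therefore at most their mutual information, which gives

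$$h_{\mathcal P\wedge\mathcal Q}+h_{\mathcal P\vee\mathcal Q}\le h_{\mathcal P}+h_{\mathcal Q}.$$

Also $W_{\mathcal P\vee\mathcal Q}=W_{\mathcal P}\cap W_{\mathcal Q}$ and $W_{\mathcal P\wedge\mathcal Q}\supseteq W_{\mathcal P}+W_{\mathcal Q}$, so

$$r(\mathcal P\wedge\mathcal Q)+r(\mathcal P\vee\mathcal Q)\ge r(\mathcal P)+r(\mathcal Q).$$

Moving equal weight from $\mathcal P,\mathcal Q$ to $\mathcal P\wedge\mathcal Q,\mathcal P\vee\mathcal Q$ thus cannot decrease $\Phi$.

Among the compact set of maximizers with a fixed $w$ and fixed $\sum\lambda_{\mathcal P}$, choose one maximizing $\sum\lambda_{\mathcal P}2^{\#\mathcal P}$. If $\mathcal P$ and $\mathcal Q$ are incomparable, then $\mathcal P\wedge\mathcal Q$ has more parts than either, so the move would increase this sum. Hence the support of $\lambda$ is a chain.

**The chain starts at the discrete partition.** Let $\mathcal P_1$ be its finest member, or $\{[M]\}$ if it is empty. Once the masses of the parts of $\mathcal P_1$ are fixed, the inner objective in (14) is linear. By (B), an optimal plan $p$ almost surely uses at most one expert per part for each token. Therefore

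$$(M-1)\alpha\le H(p)=H_{\mathcal P_1}(p)=\alpha r(\mathcal P_1)\le\alpha(\#\mathcal P_1-1).$$

So $\mathcal P_1$ is discrete and $H(p)=(M-1)\alpha$. The inner objective is then strictly convex, which proves uniqueness.

**The plan is nested.** List the nontrivial members of the chain as $\mathcal P_1,\dots,\mathcal P_s$, and put $\varepsilon_t=\lambda_{\mathcal P_1}+\dots+\lambda_{\mathcal P_t}$. Then

$$\sum_t\lambda_{\mathcal P_t}h_{\mathcal P_t}=\sum_t\varepsilon_t\,(h_{\mathcal P_t}-h_{\mathcal P_{t+1}}).$$

Each difference is the conditional entropy of one step of the descent. Applying the Gibbs variational formula from the finest level upward gives (5).

**Convergence.** By Theorem 2(ii), cheapest routings exist whp and cost at most $V(\alpha)+o_P(1)$. Any subsequence has a further subsequence along which, almost surely, they eventually exist and their costs have upper limit at most $V(\alpha)$. Along it, Theorem 2(i) shows that they are relatively compact and that every limit minimizes $C$ on $\mathcal K_\alpha$. Every limit is therefore $p^\alpha$, which gives convergence in probability. □

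### A.5 Proof of Corollary 4

Relax (4) by keeping only $H(p)\ge(M-1)\alpha$. The argument of Appendix A.4 gives a unique minimizer with $s=1$. It is balanced and minimizes the Lagrangian pointwise, so it equals $\pi^\varepsilon$, where $\varepsilon$ is the multiplier. In cases (a) and (b), nothing was relaxed, since only the discrete partition has positive rank.

In case (c), uniqueness makes the relaxed minimizer $p$ equivariant under relabeling. Hence $\varphi(k)=-\mathbb E[p(B)\log p(B)]$ depends only on $k=\#B$. Concavity of $-x\log x$ makes $B\mapsto-p(B)\log p(B)$ submodular, so $\varphi$ is concave. Since $\varphi(M)=0$, we have $\varphi(k)\ge\frac{M-k}{M-1}\varphi(1)$ for $k\ge1$. Summing over parts and using $H(p)=M\varphi(1)$ gives

$$H_{\mathcal P}(p)\ge\frac{\#\mathcal P-1}{M-1}H(p)\ge\alpha r(\mathcal P).\tag{15}$$

Thus $p=p^\alpha$. In all three cases, weak duality at $\alpha'$ gives $V(\alpha')\ge V(\alpha)+(M-1)\varepsilon(\alpha'-\alpha)$.

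It remains to see that every $\varepsilon$ occurs. In all three cases, $(M-1)\alpha_*$ is the largest entropy of a balanced plan; for (c), apply (15) to the uniform plan. By the multiplier theorem, the unique entropy maximizer is proportional to $e^{w'_jm_j}$ for some $w'\in W$. It differs from $\pi^\varepsilon$, since equality would make all experts tie for the prices $\varepsilon(\log v-w')\in W$, contrary to (B). Hence $\alpha=H(\pi^\varepsilon)/(M-1)$ lies in $(0,\alpha_*)$. The plan $\pi^\varepsilon$ solves the relaxed problem at this $\alpha$, so $\pi^\varepsilon=p^\alpha$. □

### A.6 Proof of Theorem 5: Integer Weights

Write $Y_i=\lceil QU_i\rceil$ with $U_i$ uniform on $[0,1]$. Take $M=2$, $m_1=m_2=U$, $c=0$, $\nu=(\frac12,\frac12)$, and

$$p_1(u)=\tfrac12\big(1-\tanh(\zeta_1u+\zeta_0)\big).$$

By (6), this positive plan is balanced and $\mathbb E[p_1-p_2]=b$. The entropy of the distribution $\frac12(1\mp\tanh t)$ is $\log(2\cosh t)-t\tanh t$. Using (6) again gives $H(p)=\kappa_c(b)\log2$. So Proposition 6 applies for every $0<\alpha<H(p)$, with counts $\frac12(N\pm s_N)$.

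**Above the curve.** The proposition gives $d_{\rm opt}\le2Qe^{-\alpha N}+N$ whp. Let $\alpha\uparrow H(p)$ and combine this with the quoted Theorem C(a).

**Below the curve.** Choose $\alpha$ with $\kappa\log2<\alpha<H(p)$. Keep the blocks, distributions $q$ and steering routing of Proposition 6, all defined from the $U_i$. Evaluate imbalances using the rounded weights $U_i^Q=Y_i/Q$. Identify $Z$ with $\mathbb R$, so that a token contributes $\pm U_i^Q/2$. Let $A^Q,\chi^Q,\psi^Q$ be the rounded versions of $A,\chi,\psi$, with frequency $\xi\in\mathbb R$. We redo the parts of Steps 3–5 that change.

For an interval $J\subseteq[0,1]$ and $0<|\xi|\le\pi Q$, summing a geometric series gives

$$\Big|\int_Je^{\mathrm i\xi\lceil Qu\rceil/Q}du\Big|\le\frac1{Q|\sin(\xi/2Q)|}+\frac2Q\le\frac{3\pi}{|\xi|}.$$

Step functions are dense in $L^1$. So the analogue of (11) holds uniformly over $Q$ and $R<|\xi|\le\pi Q$. The proof of (12) then gives a fixed $R$ such that $\psi^Q(\xi)\le e^{-\ell(H(p)-2\tau)}$ on this range. On $[-R,R]$ we have $\psi^Q\to\psi$ uniformly.

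Given the tokens, $A^Q$ lies in a coset $\Lambda$ of $Q^{-1}\mathbb Z$. For $z\in\Lambda$, put

$$f(z)=Q\,\mathbb P(A^Q=z\mid\text{tokens})=\frac1{2\pi}\int_{-\pi Q}^{\pi Q}\chi^Q(\xi)e^{-\mathrm i\xi z}\,d\xi,$$

and split $f=f_0+f_1$ at a small constant frequency $\xi_0$. Rounding changes the mean by $O(N/Q)$ and each block variance by $O(1/Q)$. The low-frequency argument therefore still gives $f_0=\Omega(N^{-1/2})$ on $I$ whp. Parseval's identity, (9) and $Q\le e^{\alpha N}$ give

$$\mathbb E\,\frac1Q\sum_{z\in\Lambda}|f_1(z)|^2=\frac1{2\pi}\int_{\xi_0<|\xi|\le\pi Q}\psi^Q(\xi)^Td\xi\le e^{-\Omega(N)}+Qe^{-T\ell(H(p)-2\tau)}=e^{-\Omega(N)}.$$

Hence whp $A^Q$ attains all but $Qe^{-\Omega(N)}$ points of $\Lambda\cap I$.

Let $z$ be a point of $\Lambda$ nearest to $-A^Q_{\rm bad}-A^Q_{\rm steer}-A^Q_{\rm final}$. Since $|A^Q_{\rm final}|\le\frac12$, it lies in $I$ for large $N$. The variable $A^Q_{\rm final}$ is independent of the other tokens, lies in $(2Q)^{-1}\mathbb Z$, and takes each value with probability at most $1/Q$. So each point of $\Lambda$ is selected with conditional probability at most $3/Q$, and whp $z$ is attained.

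The resulting signs have sum $s_N$ and satisfy $|\frac12\sum_i\sigma_iU_i^Q|\le1/(2Q)$. That is, $|\sum_i\sigma_iY_i|\le1$. □
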